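\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Conformal Loss-Controlling Prediction\\ Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal loss-controlling prediction keeps the loss of a test object at or below $\alpha$ with probability at least $1-\delta$, provided that the prediction sets are nested and the loss is monotone. This paper removes both assumptions. A deterministic rule, which checks the losses at two adjacent parameters at a time, has the same finite-sample guarantee for arbitrary losses under exchangeability, and it equals the original rule in the monotone case. A randomized rule also controls the expected value of any bounded nonnegative loss, given a predictor with zero loss. Neither rule needs a stability assumption or a correction for the size of the grid. The randomized rule has a two-sided guarantee: the part of the level $\delta$ that it leaves unused is $O(1/n)$, with a constant governed by the variation of the loss curves. This holds on average over $\delta$ for exchangeable data, and at a given $\delta$ for independent data under a local condition on the population risk. Examples show that the usual monotone envelope can waste most of the level, and that monotonizing only the empirical risk can lose control completely.
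\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a learning algorithm into prediction sets with finite-sample coverage, assuming only that the data are exchangeable \cite{vovk}. Two extensions replace coverage by a general loss $L$. Both select a predictor from a family $\{C_\lambda\}_{\lambda\in\Lambda}$ using $n$ calibration data. Conformal risk control (CRC) bounds the expected loss \cite{crc}. Conformal loss-controlling prediction (CLCP), due to Wang, Wang, Ji, Yang and Li \cite{clcp}, bounds the loss itself, in the sense that
\begin{equation}\label{eq:goal}
P\Big(L\big(Y_{n+1},C_{\lambda^*}(X_{n+1})\big)\le\alpha\Big)\ge 1-\delta .
\end{equation}

Both theorems require the loss of every sample to be monotone in $\lambda$. This excludes the false discovery proportion, losses based on intersection over union, and even miscoverage when the sets are not nested. Without monotonicity, the selection rules of CRC and CLCP can fail badly \cite{crc,ald}.

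Several remedies are known. One is to replace each loss curve by its monotone envelope \cite{crc}, which is valid but can remain conservative as $n\to\infty$. Others give asymptotic guarantees \cite{crc,lcc}, or add a stability term to the level \cite{ang,cpc}. For independent data, one can lower the level by a term of order $\sqrt{\log|\Lambda|/n}$ \cite{ald}, or use multiple testing \cite{ltt}. Recently, Hegazy, Jordan and Dieuleveut \cite{core} obtained finite-sample validity under exchangeability by calibrating sets of parameters. For monotone losses, however, CRC is also tight up to $O(1/n)$ under mild conditions \cite{crc}. To the best of our knowledge, no rule valid for arbitrary non-monotone losses has been shown to retain this accuracy.

This paper gives such a rule. Let $r(\delta)$ be the probability that the test loss exceeds $\alpha$, or the expected value of a loss in $[0,1]$. For exchangeable data we prove $r(\delta)\le\delta$ for every $\delta$. If the family ends in a predictor that always fails, we also prove
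\begin{equation}\label{eq:avg}
\int_0^1\big(\delta-r(\delta)\big)\,d\delta\le\frac{v+1/2}{n+1},
\end{equation}
where $v$ is the expected variation of one loss curve against the monotone direction. For the guarantee \eqref{eq:goal}, $v$ is the expected number of times that the loss of one sample returns to or below $\alpha$ as $\lambda$ decreases.

We scan the parameters starting from the safe end, as in fixed-sequence testing \cite{rcps,ltt} and in \cite{crc,cpc}. The new step is to design the scan so that, whenever the test sample fails, it stops exactly where a symmetric scan of all $n+1$ samples stops. This identity replaces monotonicity in the proof. A related device, imputing a test value that is correct whenever an error occurs, appears in conformal selection \cite{jin}. We also use random tie-breaking \cite{vovk} and Bernoulli rounding, both classical. The latter is applied in \cite{qiao} to calibrate the use of a single fixed decision rule.

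The contributions are the following.
\begin{itemize}
\item The main theorem of \cite{clcp} is extended to arbitrary predictors and losses by a deterministic rule that reduces to CLCP under nesting (Theorem~\ref{th:det}).
\item A randomized rule controls either the loss or its expectation under exchangeability and satisfies \eqref{eq:avg} (Theorem~\ref{th:rand}).
\item For independent data, its conditional risk concentrates at $\delta$, and its unused level at a given $\delta$ is $O(1/n)$ under a local condition (Theorems~\ref{th:cond} and~\ref{th:point}).
\end{itemize}

Section II fixes notation and reviews earlier results. Section III presents the rules and their analysis. Section IV compares them with other rules on explicit examples, and Section V concludes.

\section{Conformal Loss Control and Non-Monotone Calibration}

Throughout, $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are exchangeable, and the first $n$ pairs are the calibration data. The grid is $\Lambda=\{\lambda_0>\lambda_1>\dots>\lambda_m\}$ with $m\ge1$, and $L_i(\lambda)=L(Y_i,C_\lambda(X_i))$. Later entries of the grid are preferred. Only the order matters, so any finite list of predictors fixed before calibration is allowed.

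We treat two problems together through variables $\ell_i(j)\in[0,1]$. For \emph{loss control}, let
\[
\ell_i(j)=\I\{L_i(\lambda_j)>\alpha\}.
\]
For \emph{risk control} of a loss in $[0,B]$, let $\ell_i(j)=L_i(\lambda_j)/B$ and $\delta=\alpha/B$. In both problems we assume that the first predictor is safe:
\begin{equation}\label{eq:safe}
\ell_i(0)=0\quad\text{almost surely}.
\end{equation}
For $\delta\in(0,1)$ put $k=\lfloor\delta(n+1)\rfloor\in\{0,\dots,n\}$. Also put
\[
R_j=E\,\ell_1(j),\qquad d_j=E\big(\ell_1(j-1)-\ell_1(j)\big)_+,
\]
and $v=\sum_{j=1}^m d_j$. We call the losses \emph{monotone} if each $\ell_i$ is nondecreasing in $j$, that is, if $v=0$.

\subsection{Monotone Losses}

CLCP selects the smallest $\lambda$ at which the $1-\delta$ quantile of $\{L_i(\lambda)\}_{i=1}^n\cup\{B\}$ is at most $\alpha$, where $B$ bounds the loss. For $k\ge1$ this quantile is the $(n+1-k)$th smallest calibration loss. Hence $\lambda^*=\lambda_{j^*}$, where
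\begin{equation}\label{eq:clcp}
j^*=\max\Big\{j:\sum_{i=1}^n\ell_i(j)\le k-1\Big\}.
\end{equation}
Theorem 1 of \cite{clcp} proves \eqref{eq:goal} for $\delta>1/(n+1)$, assuming that the sets are nested, that the loss does not increase when the set grows, and that $\min_\lambda\max_iL_i(\lambda)\le\alpha$. The first two assumptions make the losses monotone, and the third is then equivalent to \eqref{eq:safe}.

CRC selects the largest $j$ such that
\begin{equation}\label{eq:crc}
1+\sum_{i=1}^n\ell_i(j)\le\delta(n+1),
\end{equation}
or $j=0$ if there is none. For monotone losses its risk is at most $\delta$ \cite{crc}.

\subsection{Non-Monotone Losses}

The \emph{envelope rule} \cite{crc} applies CRC to $\max_{j'\le j}\ell_i(j')$. The \emph{plain scan} selects the largest $j^\dagger$ such that \eqref{eq:crc} holds for all $1\le j\le j^\dagger$. It was analyzed asymptotically in \cite{crc}. Prinster et al.\ \cite{cpc} bound its excess risk by $K\epsilon$ when the losses are $K$-Lipschitz and the selected parameter is $\epsilon$-stable under replacement of one sample.

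Angelopoulos \cite{ang} bounds the excess risk of a general algorithm by a leave-one-out stability parameter. This parameter is $O(1/n)$ for Lipschitz losses whose empirical risk almost surely crosses the level with a slope bounded away from zero and is otherwise separated from it on the aggressive side. For i.i.d.\ data, Aldirawi, Li and Guo \cite{ald} show that the excess risk of CRC is at most $(1+o(1))\sqrt{\log(2|\Lambda|)/(2n)}$ for large grids, and that this order is sharp for that rule. They recover validity by subtracting their bound from the level.

The robust-core method \cite{core} uses the fact that $\sup_{j\in S}\ell_i(j)$ is monotone in the set $S$. It is valid under exchangeability, but we know of no bound on how conservative it is. None of the results in this subsection is used in Section III.

\section{Loss Control Without Monotonicity and Its Theoretical Analysis}

\begin{definition}
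A possibly randomized index $J$ computed from the calibration data is \emph{valid at level $\delta$} if $E\,\ell_{n+1}(J)\le\delta$. Its \emph{unused level} is $\delta-E\,\ell_{n+1}(J)$.
\end{definition}

For loss control, validity is exactly the guarantee \eqref{eq:goal}.

\subsection{A Deterministic Rule}

In this subsection we consider loss control, so $\ell_i(j)\in\{0,1\}$. For $1\le j\le m$, count the calibration samples that fail at either of two adjacent parameters:
\begin{equation}\label{eq:M}
M_j=\sum_{i=1}^n\max\{\ell_i(j-1),\ell_i(j)\}.
\end{equation}
Then select
\begin{equation}\label{eq:det}
j^\circ=\max\{0\le j\le m: M_1,\dots,M_j\le k-1\},
\end{equation}
where the condition is vacuous for $j=0$.

\begin{algorithm}
\caption{Adjacent-Pair Calibration}
\begin{algorithmic}[1]
\REQUIRE Calibration data, test object $x_{n+1}$, predictors $C_{\lambda_0},\dots,C_{\lambda_m}$, loss $L$, levels $\alpha$ and $\delta$.
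\STATE Compute the counts \eqref{eq:M}.
\STATE Find $j^\circ$ from \eqref{eq:det}.
\RETURN $C_{\lambda_{j^\circ}}(x_{n+1})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Suppose the data are exchangeable and $L_i(\lambda_0)\le\alpha$ almost surely. For arbitrary predictors, any real-valued loss and any $\delta\in(0,1)$,
\[
P\big(L_{n+1}(\lambda_{j^\circ})\le\alpha\big)\ge1-\frac{k}{n+1}\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Let $\tilde M_j$ be the sum \eqref{eq:M} taken over all $n+1$ samples, and let
\[
\tilde\jmath=\max\{0\le j\le m:\tilde M_1,\dots,\tilde M_j\le k\}.
\]
Since $\tilde M_j\le M_j+1$, we have $\tilde\jmath\ge j^\circ$.

Suppose that $\ell_{n+1}(j^\circ)=1$. If $j^\circ=m$, then $\tilde\jmath=j^\circ$. If $j^\circ<m$, the test sample is counted in $\tilde M_{j^\circ+1}$, so
\[
\tilde M_{j^\circ+1}=M_{j^\circ+1}+1\ge k+1,
\]
and again $\tilde\jmath=j^\circ$. Therefore $\ell_{n+1}(j^\circ)\le\ell_{n+1}(\tilde\jmath)$ always holds.

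The index $\tilde\jmath$ is a symmetric function of the $n+1$ samples, so exchangeability gives
\[
E\,\ell_{n+1}(\tilde\jmath)=\frac1{n+1}E\sum_{i=1}^{n+1}\ell_i(\tilde\jmath).
\]
The sum is zero if $\tilde\jmath=0$, and is at most $\tilde M_{\tilde\jmath}\le k$ otherwise.
\end{proof}

\subsection{A Randomized Rule With a Two-Sided Guarantee}

Now let $\ell_i(j)\in[0,1]$. Draw $U_i,W_i$, $1\le i\le n+1$, uniformly on $(0,1)$, independently of each other and of the data. For $t\in[0,m]$ define
\begin{equation}\label{eq:path}
Z_i(t)=\I\big\{W_i\le\ell_i(\lfloor t+U_i\rfloor)\big\}.
\end{equation}
The variable $W_i$ rounds the loss to $0$ or $1$, and has no effect for loss control. The variable $U_i$ moves sample $i$ from index $j-1$ to index $j$ at time $j-U_i$, so that the samples move one at a time. For integers $q\ge0$ put
\begin{equation}\label{eq:tau}
N(t)=\sum_{i=1}^nZ_i(t),\qquad \tau_q=\min\{t:N(t)\ge q\},
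\end{equation}
with $\tau_q=m$ if the level $q$ is never reached. The selected index is $J_k=\lfloor\tau_k+U_{n+1}\rfloor$, and we write $r_k=E\,\ell_{n+1}(J_k)$. Once the losses are known, the rule takes $O(nm+n\log n)$ operations.

\begin{algorithm}
\caption{First-Passage Calibration}
\begin{algorithmic}[1]
\REQUIRE Calibration losses $\ell_i(j)$, test object $x_{n+1}$, level $\delta$.
\STATE Form the paths \eqref{eq:path} for $i=1,\dots,n$.
\STATE Find $\tau_k$ from \eqref{eq:tau} and set $J_k=\lfloor\tau_k+U_{n+1}\rfloor$.
\RETURN $C_{\lambda_{J_k}}(x_{n+1})$
\end{algorithmic}
\end{algorithm}

The analysis rests on a lemma about binary paths.

\begin{lemma}\label{lem}
Let $Z_1,\dots,Z_{n+1}:[0,m]\to\{0,1\}$ be exchangeable right-continuous step functions with $Z_i(0)=0$. Suppose that almost surely all jumps lie in $(0,m)$ and no two paths jump at the same time. Define $\tau_q$ by \eqref{eq:tau}, and let $\varepsilon_q$ be the probability that $Z_{n+1}$ has a downward jump in $(\tau_{q-1},\tau_q]$. Then, for $1\le q\le n$,
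\[
\frac{q}{n+1}P(\tau_q<m)-\varepsilon_q\le E\,Z_{n+1}(\tau_q)\le\frac{q}{n+1}.
\]
Moreover, $\sum_{q=1}^n\varepsilon_q$ is at most the expected number of downward jumps of one path.
\end{lemma}

\begin{proof}
Let $\tilde N=N+Z_{n+1}$, and let $\sigma_q$ be its first passage time to level $q$, with the same convention as for $\tau_q$. Each $\sigma_q$ is symmetric in the $n+1$ paths. From $N\le\tilde N\le N+1$ we get
\begin{equation}\label{eq:inter}
\tau_{q-1}\le\sigma_q\le\tau_q\le\sigma_{q+1}.
\end{equation}

For the upper bound, suppose that $Z_{n+1}(\tau_q)=1$. If $\tau_q<m$, then $\tilde N(\tau_q)\ge q+1$, so $\sigma_{q+1}=\tau_q$. A calibration path jumps at that time, so $Z_{n+1}$ does not. If $\tau_q=m$, then $\sigma_{q+1}=m$ by \eqref{eq:inter}, and no path jumps at $m$. In both cases the left limit $Z_{n+1}(\sigma_{q+1}-)$ equals $1$. By exchangeability,
\begin{align*}
E\,Z_{n+1}(\tau_q)&\le E\,Z_{n+1}(\sigma_{q+1}-)\\
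&=\frac{E\,\tilde N(\sigma_{q+1}-)}{n+1}\le\frac q{n+1}.
\end{align*}

For the lower bound, $\tau_q<m$ implies $\sigma_q<m$ and hence $\tilde N(\sigma_q)\ge q$. By exchangeability,
\[
E\,Z_{n+1}(\sigma_q)=\frac{E\,\tilde N(\sigma_q)}{n+1}\ge\frac q{n+1}P(\tau_q<m).
\]
If $Z_{n+1}(\sigma_q)>Z_{n+1}(\tau_q)$, then $Z_{n+1}$ has a downward jump in $(\sigma_q,\tau_q]$, which lies in $(\tau_{q-1},\tau_q]$ by \eqref{eq:inter}. Thus $E\,Z_{n+1}(\sigma_q)\le E\,Z_{n+1}(\tau_q)+\varepsilon_q$.

The last claim holds because the intervals $(\tau_{q-1},\tau_q]$ are disjoint.
\end{proof}

\begin{theorem}\label{th:rand}
Suppose the data are exchangeable and \eqref{eq:safe} holds. Then Algorithm 2 is valid at every level $\delta\in(0,1)$. More precisely, $r_0=0$, and there are $\varepsilon_1,\dots,\varepsilon_n\ge0$ with $\sum_k\varepsilon_k\le v$ such that
\begin{equation}\label{eq:two}
\frac{k}{n+1}P(\tau_k<m)-\varepsilon_k\le r_k\le\frac k{n+1}
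\end{equation}
for $1\le k\le n$. If also $\ell_i(m)=1$ almost surely, then $r(\delta)=r_{\lfloor\delta(n+1)\rfloor}$ satisfies \eqref{eq:avg}.
\end{theorem}

\begin{proof}
The paths \eqref{eq:path} are exchangeable and start at zero. Path $i$ can jump only at the times $j-U_i$, $1\le j\le m$, and the $U_i$ are almost surely distinct. So Lemma~\ref{lem} applies. The expected number of downward jumps of a path is
\[
\sum_{j=1}^mP\big(\ell_1(j)<W_1\le\ell_1(j-1)\big)=v.
\]
Since $W_{n+1}$ is independent of $(\ell_{n+1},J_k)$, we have $E\,Z_{n+1}(\tau_k)=r_k$. This proves \eqref{eq:two}. Also $J_0=0$, so $r_0=0$.

If $\ell_i(m)=1$, then $N(t)=n$ for $t$ close to $m$, so $\tau_k<m$ for all $k\le n$. For $\delta\in[\frac k{n+1},\frac{k+1}{n+1})$ we then have
\[
\delta-r(\delta)\le\delta-\frac k{n+1}+\varepsilon_k,
\]
with $\varepsilon_0=0$. Integrating and summing over $k$ gives \eqref{eq:avg}.
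\end{proof}

On the event $\tau_k=m$ the rule returns the most preferred predictor, so the factor $P(\tau_k<m)$ does not reflect inefficiency. The constant $v$ is bounded by the expected total variation of the underlying curve, however fine the grid. For example, suppose that for each sample the loss exceeds $\alpha$ on at most $s$ intervals of $\lambda$. Then $v\le s$, and the right side of \eqref{eq:avg} is at most $(s+1/2)/(n+1)$.

The deterministic rule satisfies the same bound up to the resolution of the grid.

\begin{corollary}\label{cor}
Consider loss control with i.i.d.\ data, $\ell_i(0)=0$ and $\ell_i(m)=1$. Let $\Delta=\max_jP(\ell_1(j-1)=0,\,\ell_1(j)=1)$. The unused level of Algorithm 1, integrated over $\delta\in(0,1)$, is at most $\Delta+(v+1/2)/(n+1)$.
\end{corollary}

\begin{proof}
Form paths with $Z_i(j)=\ell_i(j)$ as follows. An upward change between $j-1$ and $j$ occurs at time $j-1+U_i/2$, and a downward change occurs at time $j-U_i/2$. These paths satisfy the hypotheses of Lemma~\ref{lem} and have $v$ downward jumps on average. The maximum of $N$ on $[j-1,j]$ is $N(j-\frac12)=M_j$, and $M_m=n$. Hence $j^\circ<\tau_k<j^\circ+\frac12<m$ for $1\le k\le n$, and
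\[
Z_{n+1}(\tau_k)\le\max\{\ell_{n+1}(j^\circ),\ell_{n+1}(j^\circ+1)\}.
\]
As $j^\circ$ is independent of $\ell_{n+1}$, the right side has mean at most $E\,\ell_{n+1}(j^\circ)+\Delta$. Lemma~\ref{lem} gives $E\,\ell_{n+1}(j^\circ)\ge k/(n+1)-\varepsilon_k-\Delta$, and we integrate as before.
\end{proof}

\subsection{Accuracy at a Given Level}

We return to the paths \eqref{eq:path} and assume that the data are i.i.d. Let $p(t)=E\,Z_1(t)$, and let $\nu(t)$ be the expected number of downward jumps of $Z_1$ in $(0,t]$. Both functions are continuous and vanish at $0$. On $[j-1,j]$ they are linear, with slopes $R_j-R_{j-1}$ and $d_j$ respectively. Given the calibration paths, the risk of Algorithm 2 is $p(\tau_k)$, so $r_k=E\,p(\tau_k)$.

The next theorem shows that this conditional risk is itself close to the level. Its first part uses the fixed-sequence argument of \cite{rcps,ltt} and recovers the bound known for inductive conformal prediction \cite{vovk12}. Its second part uses a standard bracketing argument.

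\begin{theorem}\label{th:cond}
Suppose the data are i.i.d.\ and \eqref{eq:safe} holds. For $1\le q\le n$, $x\in(0,1)$ and $\eta>0$,
\begin{equation}\label{eq:beta}
P\Big(\max_{t\le\tau_q}p(t)>x\Big)\le P\big(\mathrm{Bin}(n,x)\le q-1\big),
\end{equation}
and
\begin{equation}\label{eq:low}
P\Big(\tau_q<m,\ p(\tau_q)\le\frac qn-\eta\Big)\le\Big\lceil\frac{2+2v}{\eta}\Big\rceil e^{-n\eta^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
If $p$ never exceeds $x$, then \eqref{eq:beta} is trivial. Otherwise let $t_x$ be the first time at which $p=x$. The event in \eqref{eq:beta} implies $\tau_q>t_x$, and hence $N(t_x)\le q-1$. Since $N(t_x)\sim\mathrm{Bin}(n,x)$, the bound follows.

The expected number of upward jumps of $Z_1$ in $(0,t]$ is $p(t)+\nu(t)$. This function is continuous, nondecreasing and at most $1+v$. Cover $[0,m]$ by at most $\lceil(2+2v)/\eta\rceil$ closed intervals, on each of which it increases by at most $\eta/2$. Let $T=\{t:p(t)\le q/n-\eta\}$, a closed set. For an interval $I$ of the cover that meets $T$, put $s=\min(I\cap T)$ and
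\[
H_i=\max\{Z_i(t):t\in I,\ t\ge s\}.
\]
If $H_i=1$, then $Z_i(s)=1$ or $Z_i$ jumps upward in $I$ after $s$. So $E\,H_i\le p(s)+\eta/2\le q/n-\eta/2$. Hoeffding's inequality gives $P(\sum_{i\le n}H_i\ge q)\le e^{-n\eta^2/2}$. On the event in \eqref{eq:low} we have $\tau_q\in T$ and $N(\tau_q)\ge q$, so $\sum_{i\le n}H_i\ge q$ for one of the intervals. A union bound completes the proof.
\end{proof}

These fluctuations are of order $n^{-1/2}$ up to a logarithm. Their mean is much smaller if, near the first crossing of $\delta$, the downward variation is at most a multiple of the increase in risk.

\begin{theorem}\label{th:point}
Suppose the data are i.i.d.\ and \eqref{eq:safe} holds. Suppose there are indices $0\le a<b\le m$ and numbers $\eta>0$, $\kappa\ge0$ such that $\max_{j\le a}R_j\le\delta-\eta$, $R_b\ge\delta+\eta$, and
\begin{equation}\label{eq:drift}
d_j\le\kappa(R_j-R_{j-1})\qquad\text{for }a<j\le b.
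\end{equation}
Then, for $n\ge4/\eta$,
\[
0\le\delta-r_k\le\frac{\kappa+1}{n+1}+(\kappa+2)\theta+\Big(\frac{\kappa}{\kappa+1}\Big)^{h},
\]
where $h=\lfloor\eta n/4\rfloor$ and $\theta=\big(2+4(1+v)/\eta\big)e^{-n\eta^2/8}$.
\end{theorem}

\begin{proof}
The left inequality is part of Theorem~\ref{th:rand}. For the right one, we first localize the passage times. We have $(k-h)/n\ge\delta-\eta/2$, which is positive because $0=R_0\le\delta-\eta$. Let
\[
G=\{\tau_{k-h}\ge a,\ N(b)\ge k\}.
\]
If $\tau_{k-h}<a$, then $p(\tau_{k-h})\le\delta-\eta\le(k-h)/n-\eta/2$. We bound the probability of this event by \eqref{eq:low}, with $\eta/2$ in place of $\eta$. Since $k-1<\delta n$, Hoeffding's inequality gives $P(N(b)<k)\le e^{-2n\eta^2}$. Together these bounds yield $P(G^c)\le\theta$. On $G$, all the times $\tau_{k-h},\dots,\tau_k$ lie in $[a,b]$ and are smaller than $m$.

Fix $q$ with $k-h<q\le k$, and condition on the calibration paths. On $G$, the conditional probability that $Z_{n+1}$ has a downward jump in $(\tau_{q-1},\tau_q]$ is at most
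\[
\nu(\tau_q)-\nu(\tau_{q-1})\le\kappa\big(p(\tau_q)-p(\tau_{q-1})\big),
\]
by independence and \eqref{eq:drift}. Outside $G$, that probability is at most $1$ and the right side is at least $-\kappa$. Taking expectations, the quantity $\varepsilon_q$ of Lemma~\ref{lem} satisfies
\[
\varepsilon_q\le\kappa(r_q-r_{q-1})+(\kappa+1)\theta .
\]

Put $g_q=q/(n+1)-r_q\in[0,1]$. Lemma~\ref{lem} gives $g_q\le\varepsilon_q+\theta$, so
\[
g_q\le\kappa\Big(\frac1{n+1}-g_q+g_{q-1}\Big)+(\kappa+2)\theta .
\]
With $c=\kappa/(n+1)+(\kappa+2)\theta$, this is equivalent to
\[
g_q-c\le\frac{\kappa}{\kappa+1}(g_{q-1}-c).
\]
Iterating $h$ times gives $g_k\le c+(\kappa/(\kappa+1))^h$. Finally, $\delta-r_k\le g_k+1/(n+1)$.
\end{proof}

The last two terms of the bound decay exponentially in $n$, and no term involves $m$. Condition \eqref{eq:drift} concerns only population means. The algorithm does not use $\kappa$, and it remains valid when the condition fails. On a fixed grid, the hypotheses hold for every $\delta<\max_jR_j$ outside the finite set $\{R_j\}$. It suffices to take the first $b$ with $R_b>\delta$, $a=b-1$ and $\kappa=d_b/(R_b-R_a)$.

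We close this section by recovering CLCP. For monotone binary losses, $M_j=\sum_{i\le n}\ell_i(j)$ is nondecreasing, so \eqref{eq:det} and \eqref{eq:clcp} select the same index. Theorem~\ref{th:det} therefore contains Theorem 1 of \cite{clcp} on any finite grid. For general binary losses, the maximum over two adjacent indices never exceeds the envelope. Hence $j^\circ$ is at least the index chosen by the envelope rule, on every dataset.

\section{Examples}

The comparisons in this section are analytical, and no numerical experiments are reported.

\subsection{Non-Nested Prediction Sets}

Fix an integer $\kappa\ge1$, put $\rho=\kappa/(\kappa+1)$, and let $\delta<1/(\kappa+1)$. Let the $Y_i$ be i.i.d.\ uniform on $(0,1]$, and use the miscoverage loss with
\[
C_{\lambda_j}=(0,1]\setminus(\rho j/m,\ j/m].
\]
Then $R_j=j/((\kappa+1)m)$. The set $C_{\lambda_j}$ has length $1-R_j$, so unused level is the same as excess expected length. Here $v\le1$ and $d_j\le\rho/m=\kappa(R_j-R_{j-1})$. By Theorem~\ref{th:point} with $a=0$ and $b=m$, the unused level of Algorithm 2 is at most $(\kappa+1)/(n+1)$ plus an exponentially small term, uniformly in $m$.

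For $j\ge\kappa+1$, the set $C_{\lambda_j}$ misses all of $((j-1)/m,j/m]$. The envelope loss at index $j$ therefore has mean at least $(j-\kappa)/m$. The envelope rule keeps the expected envelope loss at most $\delta$, and its index is independent of the test sample. Its actual miscoverage is thus at most
\[
\frac{\delta}{\kappa+1}+\frac1m\qquad\text{for every }n.
\]
On fine grids it leaves about a fraction $\kappa/(\kappa+1)$ of the level unused. The correction of \cite{ald} does vanish with $n$, but only at the rate $\sqrt{\log m/n}$. For $n=1000$ and $100$ grid points, it lowers the level by $0.056$.

\subsection{The Plain Scan}

Both algorithms modify the plain scan of Section II-B. The next result shows that some modification is needed under exchangeability.

\begin{proposition}
Assume \eqref{eq:safe} and $k\ge1$, and let $r^\dagger=E\,\ell_{n+1}(j^\dagger)$.
\begin{enumerate}
\item For i.i.d.\ binary losses, $r^\dagger\le k/(n+1)$.
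\item For exchangeable binary losses, $r^\dagger\le(2k-1)/(n+1)$. Equality is possible whenever $2k-1\le n+1$.
\item If $2\le\delta(n+1)\le n$, there are exchangeable losses in $[0,1]$ with $r^\dagger=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) If $R_{j^\dagger}>x$, then the first index $j$ with $R_j>x$ has at most $k-1$ calibration failures. This has probability at most $P(\mathrm{Bin}(n,x)\le k-1)$, whose integral over $x\in(0,1)$ is $k/(n+1)$.

2) By symmetry, $(n+1)r^\dagger$ is the expected number of samples that fail when held out as the test sample. Let $F_j=\{i\le n+1:\ell_i(j)=1\}$, and let $s$ be the first index with $|F_s|\ge k$. If there is none, every held-out sample receives the index $m$. If $|F_s|>k$, every one receives $s-1$. In both cases at most $k-1$ fail. If $|F_s|=k$, every sample outside $F_s$ receives $s-1$. All failing samples then lie in $F_{s-1}\cup F_s$, which has at most $2k-1$ elements.

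For equality, take $m=2$ and disjoint sets $F_1,F_2$ of sizes $k-1$ and $k$, and order the samples uniformly at random. A held-out member of $F_1$ receives index $1$, and a held-out member of $F_2$ receives index $2$.

3) Let $m=2(n+1)$ and $u=(\delta(n+1)-1)/(n-1)\in(0,1]$. For $1\le i,q\le n+1$ define vectors by $\ell_i(0)=0$ and
\[
\ell_i(2q-1)=\I\{i=q\},\qquad\ell_i(2q)=u\,\I\{i\ne q\},
\]
and order them uniformly at random. Suppose vector $q$ is held out. The left side of \eqref{eq:crc} is at most $2$ at odd indices. It equals $\delta(n+1)$ at positive even indices other than $2q$, and $\delta(n+1)+u$ at $2q$. So $j^\dagger=2q-1$, where the held-out loss is $1$.
\end{proof}

\subsection{The Safe Predictor}

For risk control, \eqref{eq:safe} is stronger than the condition $\ell_i(0)\le\delta$ used in \cite{crc}. Without monotonicity, that weaker condition can force a valid rule to be trivial. Let $m=1$, let $\ell_i(0)=\delta$, and let the $\ell_i(1)$ be i.i.d.\ Bernoulli with mean $x$. A rule $J$ based on the calibration losses has risk $\delta+(x-\delta)P_x(J=1)$. Validity for one $x\in(\delta,1)$ forces $P(J=1)=0$ for every possible calibration sample. The rule then never selects index $1$, even when $x=0$.

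The intermediate condition $\ell_i(0)\le\beta<\delta$ costs little. Prepend a fictitious predictor with zero loss, run Algorithm 2, and use $\lambda_0$ if the fictitious predictor is selected. This can happen only if level $k$ is reached during the first step, where $Z_i(t)\le\I\{W_i\le\beta\}$. The risk is therefore at most
\[
\frac k{n+1}+\beta\,P\big(\mathrm{Bin}(n,\beta)\ge k\big).
\]
The added term is known to the user and is exponentially small in $n$.

\section{Conclusion}

The guarantee of conformal loss-controlling prediction needs neither nested sets nor a monotone loss. Checking adjacent parameters in pairs suffices under exchangeability. A randomized first-passage rule extends the guarantee to expected losses and, under the conditions of Theorems~\ref{th:rand} and~\ref{th:point}, leaves only $O(1/n)$ of the level unused.

Two limitations remain. First, both rules stop near the first point at which the risk reaches $\delta$. Unlike rules that search the whole grid, they do not find feasible predictors beyond a region of high risk, so the list should be ordered with care, for instance using the training data. Second, for fractional losses the rounding in Algorithm 2 adds variance. We do not know whether a deterministic rule can match Theorem~\ref{th:rand} for such losses, up to the resolution of the grid.

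\end{document}
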